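# When Is the Generative Cramér-Rao Bound Conservative?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative Cramér-Rao bound (GCRB) replaces an unknown likelihood by a conditional normalizing flow trained on data. If the flow cannot represent the measurement distribution, the GCRB may fall on either side of the true bound (CRB). This work determines the architectures for which the side is known in advance. An architecture can be trained so that its Fisher information never exceeds the true one, for any channel, if and only if the square roots of its densities generate a convex cone. Maximum likelihood then achieves this, and it is the only smooth $f$-divergence loss that always does. For interior fits, the lost information equals the mean squared score error exactly. For other smooth architectures the identity acquires one curvature term, which we bound sharply. We also give a finite-sample guarantee with explicit constants that allows arbitrary misspecification.

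**Index Terms:** CRB, Fisher information, normalizing flows, misspecification, Hellinger distance.

## I. Introduction

Evaluating the CRB requires the likelihood of the measurements. Habi, Messer and Bresler [1] removed this requirement by training a conditional normalizing flow and inverting its Fisher information matrix, the generative FIM (GFIM). They bounded the GFIM error by a total variation term and by terms in the score error, including its square root. This bound does not give the sign of the error, and the score error is not what training minimizes. They left open the effects of limited representation power and limited training data, and how to make the GCRB a valid bound. Later work on learned Bayesian bounds [2] fits the score directly.

We ask a structural question: *for which architectures is training unable to create Fisher information that the measurements do not contain?* For such an architecture, the GCRB never promises more accuracy than the true channel allows.

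Special cases are known. A histogram fit cannot gain information, by the data processing inequality. A matched Gaussian cannot gain information when the parameter enters only the mean [3], [4], but it can when the parameter enters the covariance [5]. Other one-sided estimates minimize the information over a confidence set [6] or compute the information in a compressed statistic [4], [7], rather than using the FIM of the fitted model. The closest result on the likelihood fit itself is due to Eggermont and LaRiccia [8]: projection onto decreasing densities is a contraction in Hellinger distance. For log-concave densities, local Hölder continuity is known, with the Wasserstein distance on the input [9]. Models whose square root is linear in the parameters are studied in [10], including their Fisher information and estimation under misspecification. To our knowledge, neither the characterization nor the error identities below have appeared before.

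Our contributions are as follows.

- We characterize the architectures that admit a conservative training rule, and show that the likelihood is the only smooth $f$-divergence loss that works for all of them.
- For these architectures we identify the learning error exactly. We deduce that the GCRB is locally attainable and that the training loss controls its error.
- For a general smooth flow we give an exact error formula, and a one-sided bound that involves no score error.
- We prove a one-sided guarantee for a finite training set and a finite conditioning network.

Sec. II states the problem and Sec. III the results. Sec. IV describes flows to which the guarantee applies, and Sec. V gives examples. Conclusions are in Sec. VI and proofs in Sec. VII.

## II. Conservative Generative Bounds

### A. Notation

The measurement space $\Upsilon\subseteq\mathbb R^d$ and the parameter set $\Theta\subseteq\mathbb R^k$ are open. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Upsilon)$, and "positive" means positive almost everywhere. The set of positive densities is $\mathcal P$, equipped with the Hellinger distance $\|\sqrt p-\sqrt q\|$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence. For matrices, $\preceq$ is the semidefinite order, $\|\cdot\|$ the spectral norm and $\|\cdot\|_*$ the trace norm.

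### B. Data Model and Problem Statement

A *channel* is a family $p_\theta\in\mathcal P$, $\theta\in\Theta$, whose root $\rho_\theta=\sqrt{p_\theta}$ is continuously differentiable as a map into $L^2$.

An *architecture* is a nonempty set $\mathcal Q\subseteq\mathcal P$. For a conditional flow, it is the set of densities obtained as the output of the conditioning network varies. We call it *closed* if it is closed in $\mathcal P$.

A *training rule* assigns to each channel a family $q_\theta=u_\theta^2\in\mathcal Q$, with $u_\theta>0$, such that $q_\theta=p_\theta$ whenever $p_\theta\in\mathcal Q$. The main example is maximum likelihood (ML) with unlimited data and an unrestricted conditioning network, which minimizes $\mathrm{KL}(p_\theta\|q)$ over $\mathcal Q$ for each $\theta$. Sec. III-D removes these two idealizations. We work with the exact GFIM, without the trimming and Monte Carlo steps of [1].

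The true and learned scores are $S=2\nabla_\theta\rho_\theta/\rho_\theta$ and $s=2\nabla_\theta u_\theta/u_\theta$. Suppressing $\theta$, define
$$
F_R=\mathbb E_p[SS^T],\qquad F_G=\mathbb E_q[ss^T],\qquad I_F=\mathbb E_p[(S-s)(S-s)^T].
$$
Thus $\mathrm{CRB}=F_R^{-1}$ and $\mathrm{GCRB}=F_G^{-1}$. The matrix $I_F$ is a relative Fisher information, averaged here under the true distribution.

One might hope for $\mathrm{GCRB}\preceq\mathrm{CRB}$ on every channel, but ML with an imperfect architecture cannot provide this. Suppose $p\in\mathcal P\setminus\mathcal Q$ has a best fit $q$ at finite divergence, and let $p_\theta=(1-\theta)q+\theta p$ for $0<\theta<1$. For $q'\in\mathcal Q$,
$$
\mathrm{KL}(p_\theta\|q')-\mathrm{KL}(p_\theta\|q)=(1-\theta)\mathrm{KL}(q\|q')+\theta\,[\mathrm{KL}(p\|q')-\mathrm{KL}(p\|q)].
$$
Hence $q_\theta\equiv q$ and $F_G=0<F_R$. This leaves the opposite inequality.

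We call a rule *conservative* if, for every channel, $\theta\mapsto u_\theta$ is locally Lipschitz in $L^2$ and $F_G\preceq F_R$ wherever this map is differentiable. The Lipschitz condition excludes jumps, which the GFIM would not register, and gives differentiability at almost every $\theta$.

**Problem 1.** Determine the architectures that admit a conservative rule, and the error of the resulting GFIM.

## III. Theoretical Properties

We treat four questions in turn: (i) Which architectures can be conservative? (ii) Which losses make them so? (iii) What holds for other flows? (iv) What survives with finite data?

### A. Choice of Architecture

Call $\mathcal Q$ *root-convex* if the cone
$$
K=\{c\sqrt q:\ c>0,\ q\in\mathcal Q\}
$$
is convex. We begin by describing the ML fit on such a cone.

**Lemma III.1 (Likelihood Projection).** *On a $\sigma$-finite measure space, let $C\subset L^2$ be a closed convex cone of nonnegative functions with a positive member. For every positive density $p$ there is a unique positive unit vector $u\in C$ such that*
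$$
\mathbb E_p[v/u]\le\langle u,v\rangle\qquad\forall v\in C. \tag{1}
$$
*It is the unique minimizer of $\mathrm{KL}(p\|v^2)$ over unit vectors $v\in C$ whenever the infimum is finite. If $u,\tilde u$ correspond to densities with roots $\rho,\tilde\rho$, then*
$$
\|u-\tilde u\|^2+\int u\tilde u\Big(\frac{\rho}{u}-\frac{\tilde\rho}{\tilde u}\Big)^2\le\|\rho-\tilde\rho\|^2. \tag{2}
$$

For closed root-convex $\mathcal Q$, we apply the lemma (proved in Sec. VII-A) to the closure $\overline K$. Then $u^2\in\mathcal Q$, and we call it the ML fit. When all divergences are infinite, this is the continuous extension of ML.

**Theorem III.2 (Characterization).**

*(a) If $\mathcal Q$ admits any conservative training rule, then $\mathcal Q$ is root-convex.*

*(b) If $\mathcal Q$ is closed and root-convex, then ML is conservative. More precisely, wherever $u_\theta$ is differentiable,*
$$
F_G+I_F\preceq F_R. \tag{3}
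$$

*(c) If in addition $K$ has a finite-dimensional span and $u_\theta$ lies in the relative interior of $K$, then*
$$
F_R=F_G+I_F. \tag{4}
$$

The proof is in Sec. VII-B. No closeness of $q_\theta$ to $p_\theta$ is assumed. Identity (4) holds even though $F_G$ is an average over generated measurements while the other two matrices are averages over real ones.

The following three corollaries are proved in Sec. VII-C.

**Corollary III.2.1 (Attainability).** *In the setting of (3), suppose $F_G\succ0$. Put $H=\mathbb E_p[sS^T]$ and $V=\mathbb E_p[ss^T]$. Then $H$ is invertible and*
$$
\mathrm{CRB}\preceq H^{-1}VH^{-T}\preceq\mathrm{GCRB}.
$$

The estimator $\hat\theta=\theta+H^{-1}(s-\mathbb E_ps)$ is locally unbiased under the *true* channel, in the sense that $\mathbb E_p\hat\theta=\theta$ and $\mathbb E_p[\hat\theta S^T]$ is the identity. Its covariance is therefore at most the GCRB. Under the usual regularity conditions, the middle matrix is the sandwich covariance, or misspecified CRB [11], [12]. The model's own asymptotic error bars are thus conservative under arbitrary misspecification.

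**Corollary III.2.2 (Learning Error).** *In the setting of (b), suppose $\rho_\theta$ is twice continuously differentiable. For every compactly supported $C^1$ weight $w\ge0$ on $\Theta$,*
$$
\int w\operatorname{Tr}I_F\,d\theta\le\int w\,\|F_R-F_G\|_*\,d\theta
\le8\int\big\|\operatorname{div}_\theta(w\nabla_\theta\rho_\theta)\big\|\,\mathrm{KL}(p_\theta\|q_\theta)^{1/2}\,d\theta .
$$

The architecture enters the right side only through the excess training loss. In [1], a vanishing score error is part of the assumption of a well-trained generator. Here the score error is bounded by the loss, with no smoothness condition on the learned model.

**Corollary III.2.3 (Flows with a Free Shift).** *Let $\Upsilon=\mathbb R^d$ and let $\mathcal Q$ be invariant under translations. Suppose its roots are the image of a locally Lipschitz map from an open subset of $\mathbb R^m$ into $L^2$. Then no training rule is conservative.*

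This covers every smooth flow of finite size whose output layer has an unrestricted conditioned shift, such as the affine inject layer used in [1].

### B. Choice of Loss

Since root-convexity is a property of the Hellinger geometry, minimum Hellinger distance may appear to be the natural loss. It fails, as does every smooth $f$-divergence $D_f(p\|q)=\int q\,f(p/q)$ other than KL.

**Proposition III.3 (Uniqueness of the Likelihood).** *Let $f\in C^2(0,\infty)$ with $f''>0$ and $f(1)=0$. Suppose $f$ is not of the form $c\,t\log t+b(t-1)$. Then there are a closed root-convex architecture and a scalar-parameter channel for which the minimizer of $D_f$ is unique and continuously differentiable, and $F_G(0)>F_R(0)$.*

The proof is in Sec. VII-D.

### C. General Smooth Architectures

We now drop root-convexity. Weights shared across $\theta$ are frozen at their trained values, and $\eta$ denotes the output of the conditioning network.

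**Assumption III.1 (Regular Fit).** Near the parameter of interest:

- **A.1** $u_\theta=\Phi(\eta(\theta))$, where $\eta$ is $C^2$, and $\Phi$ is a $C^2$ map from an open subset of $\mathbb R^m$ to positive unit vectors of $L^2$ with linearly independent partial derivatives.
- **A.2** The likelihood equations $\mathbb E_{p_\theta}[\nabla_\eta\Phi/\Phi]=0$ hold at $\eta(\theta)$.
- **A.3** $s\in L^2(p_\theta)$, and the resulting equation $\mathbb E_{p_\theta}s=0$ may be differentiated under the integral, giving $\mathbb E_p[S_is_j+\partial_is_j]=0$.

Let $w^\perp$ denote the component of $w$ orthogonal to $\Phi$ and to all $\partial_{\eta_l}\Phi$ at $\eta(\theta)$. Define
$$
\kappa=\sup_{e\ne0}\frac{\|(\partial_e^2\Phi)^\perp\|}{\|\partial_e\Phi\|^2},\qquad
\chi^2=\int\frac{(p-q)^2}{q}.
$$
Here $\kappa$ is the extrinsic curvature of the model in the unit sphere of $L^2$. It is determined by the trained flow alone.

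**Theorem III.4 (Exact GFIM Error).** *Under Assumption III.1,*
$$
F_R-F_G=I_F-B,\qquad B_{ij}=4\,\mathbb E_p\big[(\partial_i\partial_ju)^\perp/u\big]. \tag{5}
$$
*If $\chi<\infty$, then $-\kappa\chi F_G\preceq B\preceq\kappa\chi F_G$. In particular, if $F_G\succ0$ and $\kappa\chi<1$,*
$$
\mathrm{GCRB}\succeq(1-\kappa\chi)\,\mathrm{CRB}. \tag{6}
$$

The proof is in Sec. VII-E. At a likelihood optimum the score error enters through $I_F$, not its square root, and can only lower the GFIM. Any overstatement of information is due to curvature. Sec. V-B shows that the bound on $B$ is attained.

### D. Finite Training Data

Let $\mathcal Q$ be root-convex, with $K$ contained in the span of $D$ continuous functions in $L^2$. Fix a closed ball in $\Theta$ with center $\theta_0$ and radius $h$. Suppose we have $n$ independent pairs $(\theta_0+t_i,r_i)$, with $t_i$ uniform on $\{|t|\le h\}$ and $r_i\sim p_{\theta_0+t_i}$. A known sampling density bounded away from zero can be reduced to this case by thinning. Put $\tau^2=h^2/(k+2)$.

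We use an affine conditioner
$$
U(t,r)=c_0(r)+\sum_{j=1}^k[t]_j\,c_j(r),\qquad U(t,\cdot)\in\overline K\ \text{ for }|t|\le h. \tag{7}
$$
Let $\hat U$, with coefficients $\hat c_j$, maximize the concave joint likelihood objective
$$
\frac2n\sum_{i=1}^n\log U(t_i,r_i)-\|c_0\|^2-\tau^2\sum_{j=1}^k\|c_j\|^2. \tag{8}
$$
Let $\hat F_G$ be the FIM at $t=0$ of the learned model $\hat U(t,\cdot)^2/\|\hat U(t,\cdot)\|^2$.

**Theorem III.5 (Finite-Sample Guarantee).** *For $x>0$, put*
$$
\varepsilon^2=\frac{(k+1)D\log(n+1)+x}{n}.
$$
*For every channel, with probability at least $1-e^{-x}$, all unit vectors $a\in\mathbb R^k$ satisfy*
$$
\|\hat c_0\|\sqrt{a^T\hat F_Ga}\ \le\ \sup_{|t|\le h}\sqrt{a^TF_R(\theta_0+t)a}+\frac{2\varepsilon}{\tau}. \tag{9}
$$
*On the same event, $\|\hat c_0\|\ge1-\varepsilon-\frac{h^2}{4}\sup_{|t|\le h}\|F_R(\theta_0+t)\|$.*

The proof is in Sec. VII-F. The quantities $\|\hat c_0\|$, $\varepsilon$ and $\tau$ are all computable. The theorem needs no bound on scores or likelihood ratios, and $d$ does not appear in it. For fixed $D$ and $x$, the slack vanishes when $h\to0$ and $nh^2/\log n\to\infty$.

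## IV. Root-Convex Normalizing Flows

**Squared bases.** Fix $\varphi_1,\dots,\varphi_D\in L^2$ with a positive linear combination. The densities proportional to $(\sum_jc_j\varphi_j)^2$, with $\sum_jc_j\varphi_j$ positive, form a closed root-convex architecture. This is a squared family [10] with a sign constraint. The triangular map of conditional distribution functions realizes each member as a flow.

**Unconditioned layers.** A diffeomorphism $\nu$ that does not depend on $\theta$ acts on roots by $u\mapsto(u\circ\nu)|\det J_\nu|^{1/2}$. This is a linear isometry and preserves root-convexity. A conditioned squared base may therefore be followed by an arbitrarily deep unconditioned flow, with any weights.

**Refitting an existing flow.** Given any trained conditional flow, take its roots at $D$ parameter values as the $\varphi_j$, and refit the coefficients. Theorem III.2 applies however poor the original flow is. So does Theorem III.5, if the roots are continuous and the refit uses fresh data.

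## V. Measurement Model Examples

### A. A Root-Convex Model

Let $\Upsilon=(-1,1)$ and $q\propto(1+\eta r)^2$ with $|\eta|\le1$. Take $p_\theta=p_0(r)(1+\theta r)$, where $p_0$ is even with second moment $v$. The likelihood equation is
$$
\mathbb E_{p_\theta}\Big[\frac r{1+\eta r}\Big]=\frac{\eta}{3+\eta^2},
$$
so $\eta(0)=0$ and $\eta'(0)=3v/(1+3v)$. At $\theta=0$,
$$
F_R=v,\qquad F_G=\frac{12v^2}{(1+3v)^2},\qquad I_F=\frac{v(1-3v)^2}{(1+3v)^2},
$$
in agreement with (4).

This example also shows that Theorem III.2 is not a case of data processing. Choose $v=1/3$ with $p_0$ concentrated near $0$ and $\pm1$. At $\theta=0$, $\int|\partial_\theta p_\theta|$ is close to $1/3$, whereas $\int|\partial_\theta q_\theta|=1/2$. Training increases total variation distances, so no Markov kernel maps the true channel to the learned one.

### B. Affine Flows

An affine flow with a Gaussian base represents all nondegenerate Gaussians. Consider $r=\theta\,\mathrm{sign}(z)|z|^{1/\alpha}$, with $z$ standard normal and $\theta,\alpha>0$. The case $\alpha=3$ is the scale example of [1]. Here $F_R=2\alpha^2/\theta^2$, while the Gaussian fit has $F_G=2/\theta^2$. The ratio $\mathrm{GCRB}/\mathrm{CRB}=\alpha^2$ thus takes every positive value; see [5] for similar examples.

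For this architecture, $\kappa=\sqrt6$ in every dimension. In whitened coordinates, $\Phi$ and its first derivatives span $u$ times the polynomials of degree at most two. For a direction with score $s$, it follows that $4(\partial_e^2\Phi)^\perp/u$ is the part of $s^2$ of Hermite degree at least three. Let $a,b$ be the variances of the linear and quadratic parts of $s$. The top-degree part of a product of Hermite components of degrees $i,j$ has second moment at most $\binom{i+j}{i}$ times the product of their second moments. The part in question therefore has second moment at most $12ab+6b^2\le6(a+b)^2$, with equality for $s=x_1^2-1$. Since $4\|\partial_e\Phi\|^2=a+b$, the claim follows.

Finally, let $r=\theta y$, where $y$ has density $1+\delta\,\mathrm{He}_4(y)/\sqrt{24}$ relative to the standard normal. Here $\mathrm{He}_4(y)=y^4-6y^2+3$ and $\delta>0$ is small. The fit is $\mathcal N(0,\theta^2)$, and
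$$
\chi=\delta,\qquad B=\sqrt{24}\,\delta/\theta^2=\kappa\chi F_G,\qquad I_F=O(\delta^2).
$$
The bound on $B$ is attained, and (6) is sharp to first order in $\chi$.

## VI. Conclusions and Future Work

A closed architecture can give a conservative GCRB on every channel exactly when it is root-convex. With likelihood training, the GCRB is then a locally attainable covariance, and its error is controlled by the training loss. This guarantee places the GCRB above the CRB. As Sec. II shows, the reverse guarantee cannot hold for an imperfect likelihood fit without restrictions on the channel.

It remains to classify the architectures that are conservative on restricted classes, such as additive-noise channels. On the practical side, the refit of Sec. IV has yet to be tested on real sensor data.

## VII. Proofs

### A. Proof of Lemma III.1

Suppose $u$ and $\tilde u$ satisfy (1) for $\rho^2$ and $\tilde\rho^2$. Testing each against the other and adding gives
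$$
\int\Big(\rho^2\frac{\tilde u}{u}+\tilde\rho^2\frac u{\tilde u}\Big)\le2\langle u,\tilde u\rangle.
$$
Subtracting $2\langle\rho,\tilde\rho\rangle$ from both sides gives (2), since all four functions have unit norm. Uniqueness follows by taking $\tilde\rho=\rho$.

For existence, define on $C$
$$
J(v)=\int\big[p\log(p/v^2)-p+v^2\big].
$$
The integrand is nonnegative, and $J(v)=\mathrm{KL}(p\|v^2)$ for unit $v$. Suppose first that $J$ is finite somewhere. Convexity of $-\log$ gives
$$
J\big(\tfrac{v+w}2\big)\le\tfrac12J(v)+\tfrac12J(w)-\tfrac14\|v-w\|^2.
$$
A minimizing sequence is therefore Cauchy. By Fatou's lemma its limit $u$ is a minimizer, and the same inequality shows that it is unique. It is positive because $J(u)<\infty$.

Since $J(cu)=J(u)-2\log c+(c^2-1)\|u\|^2$, minimality at $c=1$ gives $\|u\|=1$. For $v\in C$ and $\delta>0$, the inequality $J(u+\delta v)\ge J(u)$ reads
$$
2\,\mathbb E_p\log(1+\delta v/u)\le2\delta\langle u,v\rangle+\delta^2\|v\|^2.
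$$
Dividing by $2\delta$ and applying Fatou's lemma as $\delta\downarrow0$ proves (1).

For general $p$, take a positive $v_0\in C$ and densities $p_j\propto\min(p,jv_0^2)$. The previous case applies to $p_j$, and $\sqrt{p_j}\to\sqrt p$ in $L^2$ and almost everywhere. By (2), the fits $u_j$ converge to a unit vector $u\in C$, almost everywhere along a subsequence. Fatou's lemma in (1) with $v=v_0$ shows that $u$ is positive. With general $v$ it gives (1) for $p$. ∎

### B. Proof of Theorem III.2

*(a)* The argument follows the classical principle that a nonexpansive projection forces convexity [13]. Let $v_0\ne v_1$ be roots of members of $\mathcal Q$, at angle $\alpha\in(0,\pi/2)$. The unit-speed arc between them is
$$
\rho_\theta=\frac{\sin(\alpha-\theta)\,v_0+\sin\theta\,v_1}{\sin\alpha},\qquad0\le\theta\le\alpha.
$$
Let $w$ be its derivative at $0$. Extend it to $\theta<0$ by normalizing $v_0[1+\tanh(\theta w/v_0)]$, and extend it past $\alpha$ in the same way. The extension is positive. It is $C^1$ by dominated convergence and because $w\perp v_0$. We obtain a channel with $F_R=4$ on $[0,\alpha]$.

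A conservative rule returns a Lipschitz curve $u_\theta$ on the unit sphere with $u_0=v_0$, $u_\alpha=v_1$, and speed at most one almost everywhere on $[0,\alpha]$. Hence $\langle u_\theta,v_0\rangle\ge\cos\theta$ and $\langle u_\theta,v_1\rangle\ge\cos(\alpha-\theta)$. It follows that
$$
\langle u_\theta,\rho_\theta\rangle\ge\frac{\sin(\alpha-\theta)\cos\theta+\sin\theta\cos(\alpha-\theta)}{\sin\alpha}=1.
$$
Thus $\rho_\theta=u_\theta\in K$ along the whole arc, and $K$ is convex.

*(b)* By (2), $u_\theta$ is locally Lipschitz. Fix a point of differentiability and $a\in\mathbb R^k$. Apply (2) to $\theta$ and $\theta+\delta a$, and divide by $\delta^2$. Let $\delta\to0$ along a sequence for which both difference quotients converge almost everywhere. Fatou's lemma yields
$$
\|\partial_au\|^2+\|\partial_a\rho-\rho\,\partial_au/u\|^2\le\|\partial_a\rho\|^2. \tag{10}
$$
Multiplied by four, this is $a^T(F_G+I_F)a\le a^TF_Ra$.

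*(c)* Let $\mathcal L$ be the span of $K$. Since $u$ is interior, there is $c>0$ with $u\pm cw\in K$ for all unit $w\in\mathcal L$. Hence
$$
|w|/u\le\|w\|/c\quad\text{a.e.},\qquad w\in\mathcal L. \tag{11}
$$
The linear functional $w\mapsto\mathbb E_p[w/u]-\langle u,w\rangle$ is nonpositive on $K$ and vanishes at the interior point $u$. It therefore vanishes on $\mathcal L$. The same holds at nearby parameters, so (2) is an equality for small $\delta$.

Put $g=\tilde u/u$. The integral in (2) equals $\|(\rho g-\tilde\rho)/\sqrt g\|^2$. By (11), $(g-1)/\delta\to\partial_au/u$ in $L^\infty$. Thus $(\rho g-\tilde\rho)/(\delta\sqrt g)$ converges in $L^2$ to $\rho\,\partial_au/u-\partial_a\rho$, and (10) is an equality. ∎

### C. Proofs of the Corollaries

*Corollary III.2.1.* By (3), $s\in L^2(p)$. Expanding $I_F=F_R-H-H^T+V$ in (3) gives $F_G\preceq H+H^T-V$. Thus $H+H^T\succ0$, and $H$ is invertible. Also $V\succ0$, because $Va=0$ would imply $a^TH=0$. Then
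$$
F_G\preceq H+H^T-V\preceq H^TV^{-1}H\preceq F_R.
$$
The second inequality is $(H-V)^TV^{-1}(H-V)\succeq0$. The third is the Schur complement inequality for the second moment matrix of $(s,S)$. Inversion completes the proof. ∎

*Corollary III.2.2.* By (3), at almost every $\theta$,
$$
\operatorname{Tr}I_F\le\|F_R-F_G\|_*=4\sum_j\big(\|\partial_j\rho\|^2-\|\partial_ju\|^2\big)\le8\sum_j\langle\partial_j\rho,\partial_j(\rho-u)\rangle.
$$
Multiply by $w$ and integrate by parts, which is allowed because $w\langle\partial_j\rho,\rho-u\rangle$ is Lipschitz with compact support. The right side becomes $-8\int\langle\operatorname{div}(w\nabla\rho),\rho-u\rangle\,d\theta$. Apply Cauchy–Schwarz and $\|\rho-u\|^2\le\mathrm{KL}(p\|q)$. ∎

*Corollary III.2.3.* The set of roots has Hausdorff dimension at most $m$. Distinct translates of a nonzero $L^2$ function are linearly independent: a nontrivial combination multiplies its Fourier transform by a nonzero analytic function, whose zero set is null. If $\mathcal Q$ were root-convex, the normalized positive combinations of $m+2$ translates would give a set of roots of dimension $m+1$. This is impossible, and Theorem III.2(a) applies. ∎

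### D. Proof of Proposition III.3

The function $g(t)=tf''(t)$ is positive, continuous and, by hypothesis, not constant. Hence there are $t_1<1<t_2$ with $g(t_1)\ne g(t_2)$. Fix $q_0\in\mathcal P$. By partitioning $\Upsilon$ into four sets, choose functions $T\in\{t_1,t_2\}$ and $Z\in\{-1,1\}$ that are independent under $q_0$, with means $1$ and $0$. Set
$$
q_\eta=q_0(1+\eta Z),\quad|\eta|<1,\qquad p_\theta=q_0T\,[1+\theta Zg(T)],
$$
with $|\theta|$ small. The cone of this architecture consists of the positive combinations of $\sqrt{q_0}\,\mathbf 1_{Z=1}$ and $\sqrt{q_0}\,\mathbf 1_{Z=-1}$. The architecture is therefore root-convex and closed in $\mathcal P$.

The loss $L(\eta,\theta)=D_f(p_\theta\|q_\eta)$ is $C^2$ and strictly convex in $\eta$. At $(0,0)$,
$$
\partial_\eta L=\mathbb E_{q_0}\big[Z\,(f(T)-Tf'(T))\big]=0,\qquad
\partial_\eta^2L=\mathbb E_{p_0}g(T),\qquad
\partial_\theta\partial_\eta L=-\mathbb E_{p_0}[g(T)^2].
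$$
By the implicit function theorem, the unique minimizer is $C^1$ near $0$, with $\eta'(0)=\mathbb E_{p_0}[g(T)^2]/\mathbb E_{p_0}g(T)$. Since $F_G(0)=\eta'(0)^2$ and $F_R(0)=\mathbb E_{p_0}[g(T)^2]$,
$$
\frac{F_G(0)}{F_R(0)}=\frac{\mathbb E_{p_0}[g(T)^2]}{(\mathbb E_{p_0}g(T))^2}>1. \qquad∎
$$

### E. Proof of Theorem III.4

Differentiating $\|u\|^2=1$ twice gives $\langle\partial_i\partial_ju,u\rangle=-[F_G]_{ij}/4$. Therefore
$$
\partial_i\partial_ju=w_{ij}-\tfrac14[F_G]_{ij}\,u+(\partial_i\partial_ju)^\perp,
$$
where $w_{ij}$ is a combination of the $\partial_{\eta_l}\Phi$. By A.2, $\mathbb E_p[w_{ij}/u]=0$. Also $\partial_is_j=2\,\partial_i\partial_ju/u-s_is_j/2$. With $H,V$ as in Corollary III.2.1, A.3 now gives
$$
2H=V+F_G-B.
$$
In particular $H$ is symmetric, and $I_F=F_R-2H+V=F_R-F_G+B$. This is (5).

Fix $a\in\mathbb R^k$ and put $N=(\partial_a^2u)^\perp$. By the chain rule, $N=(\partial_e^2\Phi)^\perp$ with $e=\partial_a\eta$, so $\|N\|\le\kappa\|\partial_au\|^2$. Since $\langle N,u\rangle=0$,
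$$
|a^TBa|=4\Big|\int\frac{p-q}{u}\,N\Big|\le4\chi\kappa\|\partial_au\|^2=\kappa\chi\,a^TF_Ga.
$$
As $I_F\succeq0$, we get $F_R\succeq(1-\kappa\chi)F_G$, and (6) follows. ∎

### F. Proof of Theorem III.5

Let $\lambda$ be the product of the uniform distribution on $\{|t|\le h\}$ and Lebesgue measure on $\Upsilon$. The samples $X_i=(t_i,r_i)$ have density $P(t,r)=p_{\theta_0+t}(r)$ with respect to $\lambda$. The functions (7) form a closed convex cone $C\subset L^2(\lambda)$ of dimension at most $(k+1)D$, with a positive member, and
$$
\|U\|_\lambda^2=\|c_0\|^2+\tau^2\sum_j\|c_j\|^2. \tag{12}
$$
Let $U^*$, with coefficients $c_j^*$, be the fit to $P$ given by Lemma III.1. For a unit vector $a$, write $c_a=\sum_ja_jc_j$, and let $\Lambda_a$ be the supremum in (9).

*Step 1: the population fit.* The reflection $\sigma t=t-2(a^Tt)a$ preserves $\lambda$ and $C$. Thus $U^*\circ\sigma$ is the fit to $P\circ\sigma$. We have $U^*-U^*\circ\sigma=2(a^Tt)c_a^*$. Integrating $\partial_a\rho$ along the segment from $\sigma t$ to $t$ gives $\|\rho_{\theta_0+t}-\rho_{\theta_0+\sigma t}\|\le|a^Tt|\Lambda_a$. Hence (2) yields
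$$
2\|c_a^*\|\le\Lambda_a. \tag{13}
$$

*Step 2: the sampling error.* Almost surely $U^*(X_i)>0$ for all $i$, so (8) is finite somewhere and has a unique maximizer. Rescaling $\hat U$ and perturbing it in the direction $U^*$, as in Sec. VII-A, gives $\|\hat U\|_\lambda=1$ and the first inequality in
$$
\frac1n\sum_i\frac{U^*(X_i)}{\hat U(X_i)}\le A,\qquad\mathbb E_P[\hat U/U^*]\le A,\qquad A=\langle\hat U,U^*\rangle_\lambda. \tag{14}
$$
The second inequality is (1), with $\hat U$ held fixed in the expectation.

The functional $W\mapsto\mathbb E_P[W/U^*]$ is finite and strictly positive on $C\setminus\{0\}$. Therefore $\mathcal T=\{W\in C:\mathbb E_P[W/U^*]=1\}$ is a compact convex set of some dimension $m<(k+1)D$. For $W\in\mathcal T$, let
$$
L(W)=\prod_i\frac{W(X_i)}{U^*(X_i)},
$$
and let $\bar L$ be its uniform average over $\mathcal T$. Then $\mathbb E\bar L=1$, so $\bar L\le e^x$ with probability at least $1-e^{-x}$.

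We compare $\bar L$ with any single value by the volume argument for universal portfolios [14], [15]. For $W_0\in\mathcal T$ and $0<y<1$, the set $y^{1/n}W_0+(1-y^{1/n})\mathcal T$ lies in $\mathcal T$ and has relative volume $(1-y^{1/n})^m$. On this set $L\ge yL(W_0)$. Hence
$$
\bar L\ge L(W_0)\int_0^1(1-y^{1/n})^m\,dy=\frac{L(W_0)}{\binom{n+m}{m}}\ge\frac{L(W_0)}{(n+1)^m}.
$$
This holds for all $W_0$ simultaneously, so we may take $W_0=\hat U/\mathbb E_P[\hat U/U^*]$. By (14) and the arithmetic–geometric mean inequality, $L(W_0)\ge A^{-2n}$. On the event $\bar L\le e^x$,
$$
\|\hat U-U^*\|_\lambda^2=2(1-A)\le2\log\frac1A\le\frac{m\log(n+1)+x}{n}\le\varepsilon^2. \tag{15}
$$

*Step 3: the GFIM.* Nonnegativity of $\hat U$ gives $h|\hat c_j|\le\hat c_0$, so $\hat c_0\ne0$. The derivative of $\hat U(t,\cdot)/\|\hat U(t,\cdot)\|$ at $t=0$ in direction $a$ is the component of $\hat c_a/\|\hat c_0\|$ orthogonal to $\hat c_0$. By (12), (13) and (15),
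$$
\|\hat c_0\|\sqrt{a^T\hat F_Ga}\le2\|\hat c_a\|\le2\|c_a^*\|+2\varepsilon/\tau\le\Lambda_a+2\varepsilon/\tau.
$$
Finally, $\|\hat c_0\|\ge\|c_0^*\|-\varepsilon$ and $\|c_0^*\|\ge\|c_0^*\|^2=1-\tau^2\sum_j\|c_j^*\|^2$. Applying (13) to the coordinate directions and using $k\tau^2\le h^2$ proves the last assertion. ∎
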